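# Approximate MaxEnt Inverse Optimal Control and its Optimal Dependence on the Regression Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In large state spaces, maximum entropy inverse optimal control (MaxEnt IOC) relies on a soft value function fitted by regression. The regression error leaves an excess loss that persists as the number of demonstrations grows. Huang, Farahmand, Kitani and Bagnell bounded this floor by $\Lambda\varepsilon^2$ times a polynomial in the horizon, the number of actions and the concentrability coefficients. Here $\varepsilon$ is the accumulated $L_2$ regression error, and $\Lambda$ is the squared size of the feature count divided by the regularization coefficient. We show that one step of policy improvement in the forward pass lowers the floor to a universal constant times
$$\Lambda\varepsilon^4\,\ln\Big(1+\frac1{\Lambda\varepsilon^2}\Big).$$
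This is of fourth order in $\varepsilon$ up to the logarithm, and it is at most $\varepsilon^2$ however weak the regularization. We prove that the rate, including the logarithm, is optimal among procedures that use the regression as a black box and make polynomially many simulator calls. For errors in $L_p$ with $2<p<\infty$, the optimal floor is the same expression with $\varepsilon^p$ in place of $\varepsilon^2$.

## 1 Introduction

MaxEnt IOC explains demonstrated behavior by a reward whose soft-optimal policy reproduces the demonstrated feature counts [1]. Its objective is convex, but each gradient requires the solution of a soft dynamic program. Huang et al. [2] made the method applicable to large state spaces by using regression in the backward pass and simulation in the forward pass. Their main theorem bounds the excess loss of this procedure.

We call the part of the excess loss that remains with unlimited demonstrations and forward trajectories the *floor*. It matters most when the regression error comes from the limits of the function class, since more data then does not reduce it. The floor in [2] is quadratic in the regression error, diverges as the regularization vanishes, and grows with the sixth power of the horizon. This paper determines the smallest floor attainable at polynomial cost.

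On the algorithmic side, we leave the backward pass unchanged. In the forward pass, each action is drawn after evaluating the fitted policy by rollouts. The reward parameter is updated by averaged stochastic gradient steps.

On the theoretical side, we prove matching upper and lower bounds. The upper bound rests on two estimates whose constants do not depend on the horizon. First, a policy at Kullback–Leibler (KL) divergence $q$ from the soft-optimal one is moved by one improvement step to total variation distance $O(q\ln(1/q))$, whereas Pinsker's inequality gives $\sqrt q$. Second, a small change of reward is equivalent to one that is both uniformly small and controlled in mean square by the curvature of the loss. The lower bound shows that the exponents, the change of regime at $\Lambda\varepsilon^2=1$, and the logarithm are all necessary.

## 2 IOC with an Approximate Backward Pass

Consider a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a horizon $T$, an initial distribution $\nu$, and a transition kernel $\mathcal P$. We can sample from $\nu$ and from $\mathcal P(\cdot|x,a)$. Write $Z_t=(X_t,A_t)$. Bounded features $g_t:\mathcal X\times\mathcal A\to\mathbb R^d$ define the rewards $r_t=\langle\theta,g_t\rangle$ and the feature count $f=\sum_tg_t(Z_t)$. We assume that $\sum_t\|g_t(Z_t)\|\le F$ almost surely under every policy and in the demonstrations, where $\|\cdot\|$ is the Euclidean norm. One may always take $F=T\sup\|g_t\|$.

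Soft value iteration starts from $V_{T+1}=0$ and sets
$$Q_t=r_t+\mathcal PV_{t+1},\qquad V_t=\ln\sum_ae^{Q_t(\cdot,a)},\qquad \pi_{\theta,t}=e^{Q_t-V_t}.$$
The log-partition function is $\ln\mathcal Z_\theta=\mathbb E_\nu V_1$, and its gradient is $\mathbb E_{\pi_\theta}f$ [1]. Let $\hat b_n$ be the average of $f$ over $n$ i.i.d. demonstrations, and let $\bar b$ be its expectation. The demonstrator need not be soft-optimal. As in [2], the loss is
$$L(\theta)=\ln\mathcal Z_\theta-\langle\theta,\bar b\rangle+\tfrac\lambda2\|\theta\|^2 .$$
Its minimizer $\theta^*$ lies in $\Theta=\{\|\theta\|\le2F/\lambda\}$. Put $\Lambda=F^2/\lambda$. Enlarging $F$ if necessary, we take $\Lambda\ge1$.

A *backward pass* is any procedure that, given $\theta$, returns bounded measurable functions $\hat Q_1,\dots,\hat Q_T$. These define $\hat V_t$ and $\hat\pi_t$ as above, with $\hat V_{T+1}=0$. The regression residuals are $\Delta_t=r_t+\mathcal P\hat V_{t+1}-\hat Q_t$.

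**Definition 1 (Accumulated Regression Error).** *Let $\Sigma=\sum_t\Delta_t(Z_t)$. Define*
$$\mathcal E_p=\sup_\sigma\big(\mathbb E_\sigma|\Sigma|^p\big)^{1/p},\qquad \mathcal E_\circ^2=\tfrac12\big(\mathbb E_{\hat\pi}\Sigma^2+\mathbb E_{\pi_\theta}\Sigma^2\big),$$
*where $\sigma$ ranges over history-dependent policies.*

The hypotheses of [2] control these quantities. Let $\eta$ be the regression distribution and $\varepsilon_{\rm reg}^2(t)=\int\sum_a\Delta_t^2\,d\eta$. The concentrability coefficient $C_{\nu,\eta}(t)$ is the supremum over policies of the $L_\infty$ norm of the density, relative to $\eta$, of the state reached in $t$ steps from $\nu$. A history-dependent policy has the same state marginals as some Markov policy, so Minkowski's inequality gives
$$\mathcal E_\circ\le\mathcal E_2\le\sum_{t=1}^T\sqrt{C_{\nu,\eta}(t-1)}\;\varepsilon_{\rm reg}(t).\tag{1}$$

The procedure has a depth $k$ and a number of iterations $N$. Let $H$ denote Shannon entropy, and set
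$$B=4\Lambda+T\ln|\mathcal A|,\qquad K=\lceil|\mathcal A|(3TB)^{2k}N\rceil .$$

**Algorithm 1 – Forward pass of depth $k$.** At each time $t$, in state $X_t$:

1. If $k=0$, set $\rho_t=\hat\pi_t(\cdot|X_t)$.
2. If $k\ge1$, then for each action $a$ run $K$ independent passes of depth $k-1$ from $(t,X_t)$ with first action $a$. Let $y(a)$ be the average of their returns $\sum_{s\ge t}r_s+\sum_{s>t}H(\rho_s)$. Set $\rho_t\propto e^{y}$.
3. Draw $A_t\sim\rho_t$ and $X_{t+1}\sim\mathcal P(\cdot|X_t,A_t)$.

**Algorithm 2 – Parameter updates.** Set $\theta_1=0$. For $i=1,\dots,N$:

1. Run the backward pass at $\theta_i$.
2. Run Algorithm 1 once from $X_1\sim\nu$, and let $f_i$ be the feature count.
3. Set $\theta_{i+1}=\theta_i-\frac4{\lambda(i+3)}(f_i-\hat b_n+\lambda\theta_i)$.

Return the average $\tilde\theta$ of $\theta_1,\dots,\theta_N$ with weights proportional to $i+2$.

Each update is a convex combination of $\theta_i$ and $(\hat b_n-f_i)/\lambda$, so the iterates stay in $\Theta$. The forward passes make at most $NT(2T|\mathcal A|K)^k$ simulator calls, which is polynomial for fixed $k$. Depth $0$ is the forward pass of [2].

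For $q>0$ and $j\in\{1,2\}$, define
$$\Phi_j(q)=q\,\omega\,\ln^j(e/\omega),\qquad\text{where }\omega=\min\{1,\Lambda q\}.$$
The function $\Phi_1(q)$ is within a factor of two of $\Lambda q^2\ln(1+1/(\Lambda q))$.

**Theorem 1.** *Fix $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$L(\tilde\theta)-L(\theta^*)\le120\,\Lambda\ln\frac2\delta\,\Big(\frac1n+\frac1N\Big)+\Psi$$
*in each of the following cases. The error bounds refer to all $N$ backward passes.*

1. *$k=0$, $\mathcal E_\circ\le\varepsilon$, and $\Psi=\varepsilon^2$.*
2. *$2\le p<\infty$, $k=1+\lceil\log_{3/2}(p/2)\rceil$, $\mathcal E_p\le\varepsilon$, and $\Psi=c_p\Phi_1(\varepsilon^p)$.*
3. *$k=1$, $\mathcal E_\circ\le\varepsilon$, and $\Psi=c_2\Phi_2(\varepsilon^2)$.*

*The constant $c_p$ depends only on $p$, and one may take $c_2=15000$.*

For comparison, the floor in Theorem 1 of [2] is, for an arbitrary distribution $\mu$,
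$$\frac{\sup\|g\|_1^2\,|\mathcal A|^2(T+1)}{8\lambda}\sum_{t=1}^{T-1}(T+1-t)^3C_{\nu,\mu}^2(t-1)\sum_{s=0}^{T-t}C_{\mu,\eta}(s)\,\varepsilon_{\rm reg}^2(t+s).$$
Take $T\ge2$ and $F=T\sup\|g\|$. By (1) and $C_{\nu,\eta}(s)\le C_{\nu,\mu}(0)C_{\mu,\eta}(s)$, the term $t=1$ alone is at least $|\mathcal A|^2T\Lambda\mathcal E_2^2/8$. Suppose now that all coefficients equal $C$ and all regression errors equal $\varepsilon_{\rm reg}$, and put $\varepsilon^2=CT^2\varepsilon_{\rm reg}^2$. The floors then have the following orders.

| Result | Floor |
|---|---|
| Huang et al. [2] | $\lvert\mathcal A\rvert^2C^2T^2\,\Lambda\varepsilon^2$ |
| Theorem 1, same forward pass | $\varepsilon^2$ |
| Theorem 1, one improvement step | $\Lambda\varepsilon^4\ln(1+1/(\Lambda\varepsilon^2))$ |

At fixed $\Lambda$, a floor of order $1/n$ thus requires $\varepsilon\lesssim(n\ln n)^{-1/4}$ rather than $\varepsilon\lesssim n^{-1/2}$. Case 3 shows that, at the cost of one more logarithm, $\eta$ needs to cover only $\hat\pi$ and $\pi_\theta$.

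Two differences from [2] should be noted. First, we require the regression bound at every iterate, whereas [2] assumes that a zero of the approximate gradient has been found and requires the bound there. Remark 1 treats that estimator.

Second, the demonstration term printed in [2] is linear in $T$, while ours can be quadratic. The linear dependence comes from the step $|\sum_tg_j(z_t)|^2\le\sum_tg_j^2(z_t)$ in their Lemma 10, which does not hold. If the state is a fair sign that never changes and $g(x,a)=x$, the exact empirical minimizer has expected excess loss $T^2/(2\lambda n)$.

## 3 Limits of Black-Box Regression

The estimator of [2] does not attain the fourth-order rate. Take $T=1$, $\mathcal A=\{\pm1\}$, $g=a$, $\bar b=0$ and $\hat Q=(\theta+\varepsilon)a$, with $\lambda,\varepsilon\le1$. Without sampling error, the approximate gradient is $\tanh(\theta+\varepsilon)+\lambda\theta$. Its zero lies below $-\varepsilon/3$, so the excess loss is at least $\ln\cosh(\varepsilon/3)\ge\varepsilon^2/20$.

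The next theorem concerns all procedures. A *query* is a simulator call or a feature evaluation, at any state. Demonstrations, samples from $\nu$ and $\eta$, and the complete output of the backward pass at any $\theta$ are free.

**Theorem 2.** *For every $\gamma\ge1$ there is $c(\gamma)>0$ with the following property. Let $2\le p<\infty$, $\Lambda\ge1$ and $\varepsilon\in(0,1]$, and let $T$ be sufficiently large. There are a finite family of problems with $|\mathcal A|=d=2$, $F=1$ and $\lambda=1/\Lambda$, and a backward pass with $\mathcal E_p\le\varepsilon$ for all $\theta\in\Theta$, such that every procedure making at most $T^\gamma$ queries satisfies*
$$\mathbb P\big\{L(\tilde\theta)-L(\theta^*)\ge c(\gamma)\,\Phi_1(\varepsilon^p)\big\}\ge\tfrac13$$
*on some problem in the family. All coefficients $C_{\nu,\eta}(t)$ are at most $32T^2$. For $p=2$, the right-hand side of (1) is also at most $\varepsilon$.*

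Together with case 2 of Theorem 1, this identifies the optimal floor at polynomial cost as $\Phi_1(\varepsilon^p)$. The constants depend only on $p$ and on the degree of the polynomial.

## 4 Discussion

Recent analyses of entropy-regularized IOC address other sources of error. Schlaginhaufen and Kamgarpour [3] prove $1/n$ rates, governed by an effective dimension, for the exact empirical minimizer. We do not improve their statistical term. Zhou et al. [4] obtain fast rates in both demonstrations and interactions under Bellman completeness and bounded eluder dimension, with planning error entering through squared Bellman errors. We make no assumption on the function class, and ask how much of a given regression error must reach the learned reward.

Quadratic bounds on soft suboptimality, like our Lemma 5, are known for KL-regularized control [5]. Case 1 combines such a bound with the fact that an approximate maximizer yields an inexact gradient oracle [6].

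Policy improvement by rollouts goes back to Tesauro and Galperin [7]. Its second-order effect is familiar from the vanishing Jacobian of Aguirregabiria and Mira [8] and from the local quadratic convergence of soft policy iteration [9]. The closest statistical ideas are the Newton corrections of Kristensen and Salanié [10] and the debiased estimators of van der Laan, Bibaut and Kallus [11]. The cancellation of first-order errors is therefore not our contribution. What we add is its exact finite-sample size in IOC, under an integrated error bound alone, with no lower bound on action probabilities and uniformly in the horizon and the regularization.

Recursive sampling for regularized planning appears in [12]. Rohatgi et al. [13] and Zhu and Lu [14] correct imperfect value functions when the target is an explicit exponential tilt of a sequence distribution. Under stochastic dynamics the soft-optimal law is not a tilt by the total reward, since the policy cannot reweight transitions.

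Three proof techniques are borrowed. The truncation in Theorem 6 follows the classical weak-type inequality for martingale transforms [15]. The weighted averaging follows [16]. The reduction in Lemma 10 uses the idea behind conflict complexity [17].

Theorem 2 applies to simulator access and a black-box backward pass. A procedure that exploits further structure of the dynamics or of the regression method may do better. We have not optimized the cost of the forward pass, and we do not know whether the extra logarithm in case 3 is necessary.

## A Proofs

Section A.1 studies one step of policy improvement. Sections A.2 and A.3 treat the two passes, Section A.4 proves Theorem 1, and Section A.5 proves Theorem 2.

Fix $\theta$ and write $\pi=\pi_\theta$. Let $h_t=(X_1,A_1,\dots,X_t)$, and let $h_{T+1}$ be the whole trajectory. Inequalities between functions of histories hold almost surely under every policy. For a distribution $\rho$ on actions, write $\rho D=\sum_a\rho(a)D(a)$. For policies, $\mathrm{KL}(\sigma\|\pi)$ is the divergence between their trajectory laws.

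The soft values of a Markov policy $\sigma$ are
$$V^\sigma_t=\mathbb E_\sigma\Big[\sum_{s\ge t}(r_s-\ln\sigma_s)\Bigm|h_t\Big],\qquad Q_t^\sigma=r_t+\mathcal PV_{t+1}^\sigma .$$
Telescoping $\ln\pi_s=r_s+\mathcal PV_{s+1}-V_s$ gives
$$\mathbb E_\sigma\Big[\sum_{s\ge t}\ln\pi_s\Bigm|h_t\Big]=\mathbb E_\sigma\Big[\sum_{s\ge t}r_s\Bigm|h_t\Big]-V_t.\tag{2}$$
Hence the *gap* $u_t=V_t-V_t^\sigma$ is the divergence of $\sigma$ from $\pi$ conditional on $h_t$. In particular, if $H_\sigma$ is the causal entropy of $\sigma$, then
$$\mathbb Eu_1=\mathrm{KL}(\sigma\|\pi_\theta)=\ln\mathcal Z_\theta-\langle\theta,\mathbb E_\sigma f\rangle-H_\sigma.\tag{3}$$

An *envelope* is a bounded nonnegative process $W_t(h_t)$ with $\mathbb E[W_{t+1}|h_t,a]\le W_t$ for every action $a$. It is a supermartingale under every policy.

### A.1 One Step of Soft Policy Improvement

Let $\sigma$ have gap $u$. Its improvement is $\sigma_t^+\propto e^{Q_t^\sigma}$, with gap $u^+$, law $\mathbb P^+$ and expectation $\mathbb E^+$. Define
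$$D_t(a)=\mathbb E[u_{t+1}|h_t,a],\qquad\kappa_t=\mathrm{KL}(\sigma_t^+\|\pi_t),\qquad v_t=\operatorname{Var}_{\sigma_t^+}D_t .$$
Since $D_t=Q_t-Q^\sigma_t$, we have $\sigma_t^+\propto\pi_te^{-D_t}$, and so
$$\ln(\pi_t/\sigma_t^+)=D_t-\sigma_t^+D_t-\kappa_t.\tag{4}$$
Moreover, $\sigma_t^+$ minimizes $\rho\mapsto\mathrm{KL}(\rho\|\pi_t)+\rho D_t$, whose value at $\sigma_t$ is $u_t$. Therefore
$$u_t\ge\kappa_t+\sigma_t^+D_t,\qquad u_t^+=\mathbb E^+\Big[\sum_{s\ge t}\kappa_s\Bigm|h_t\Big]\le u_t.\tag{5}$$

**Lemma 3.** *If $u\le W$ for an envelope $W$, then $\mathbb E^+[\sum_{s\ge t}v_s/W_s\mid h_t]\le2u_t$, with the convention $0/0=0$.*

*Proof.* On $\{0\le u\le W\}$, the function $\Gamma(u,W)=2u-u^2/W$ is concave, nondecreasing in each argument, and between $0$ and $2u$. Jensen's inequality over the transition, followed by (5), gives
$$\begin{aligned}\mathbb E^+[\Gamma(u_{s+1},W_{s+1})|h_s]&\le\sigma_s^+\Gamma(D_s,W_s)\\&=\Gamma(\sigma_s^+D_s,W_s)-\frac{v_s}{W_s}\le\Gamma(u_s,W_s)-\frac{v_s}{W_s}.\end{aligned}$$
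Sum over $s\ge t$. □

The next lemma is needed only for $p>2$.

**Lemma 4.** *Suppose $u\le W^\beta$ for an envelope $W$ and $\beta\in(0,1)$. Let $\beta'=\min\{1,3\beta/2\}$. Then $u^+\le C_\beta W^{\beta'}$, where $C_\beta=1+4/(1-2^{-\beta/2})$.*

*Proof.* Condition on $h_t$ and put $z=W_t$. If $z=0$ or $z\ge1$, the claim follows from $u^+\le u$. Otherwise, for $y\ge z$, let $\tau(y)$ be the first time $s\ge t$ with $W_s\ge y$. At that time $u_s\le y^{\beta-1}W_s$, so optional stopping gives
$$\mathbb E^+[u_{\tau(y)};\ \tau(y)<\infty]\le zy^{\beta-1}.$$
By (5), the times $s\ge\tau(1)$ contribute at most $z\le z^{\beta'}$ to $u_t^+$.

For $s<\tau(1)$ we have $0\le D_s\le1$. By (4) and the inequality $e^x\le1+x+x^2$ for $x\le1$,
$$\kappa_s=\ln\sigma_s^+e^{D_s-\sigma_s^+D_s}\le v_s .$$
The process $W^\beta$ is an envelope by Jensen's inequality. Applying Lemma 3 to it at time $\tau(y)$ gives, for $z\le y<1$,
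$$\mathbb E^+\sum_{\tau(y)\le s<\tau(2y)}v_s\le(2y)^\beta\cdot2zy^{\beta-1}\le4(z/y)^{\beta'}y^{2\beta}\le4z^{\beta'}y^{\beta/2}.$$
Sum over the values $y=2^iz<1$ with $i\ge0$. □

### A.2 Analysis of the Backward Pass

**Lemma 5.** *The gap $u$ of $\hat\pi$ satisfies $\mathbb Eu_1\le\mathcal E_\circ^2$. For each $p\ge2$ there is an envelope $W$ with $u\le W^{2/p}$ and $\mathbb EW_1=\mathcal E_p^p$.*

*Proof.* Condition on $h_t$. Let $\phi$ and $\hat\phi$ be densities of the remaining trajectory under $\pi$ and $\hat\pi$. Identity (2) also holds with $(\hat\pi,r-\Delta,\hat V)$ in place of $(\pi,r,V)$. Subtracting the two versions shows that $\mathbb E_\sigma[\ln(\phi/\hat\phi)-\Sigma\mid h_t]$ does not depend on $\sigma$. Taking $\sigma=\pi$ and $\sigma=\hat\pi$, we get
$$\mathcal J:=\int(\phi-\hat\phi)\ln\frac\phi{\hat\phi}=\int(\phi-\hat\phi)\Sigma\le\Big(\int\frac{2(\phi-\hat\phi)^2}{\phi+\hat\phi}\Big)^{1/2}\Big(\int\frac{\phi+\hat\phi}2\Sigma^2\Big)^{1/2}.$$
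The logarithmic mean is at most the arithmetic mean, so the first factor is at most $\sqrt{\mathcal J}$. Consequently
$$u_t\le\mathcal J\le\tfrac12\big(\mathbb E_\pi[\Sigma^2|h_t]+\mathbb E_{\hat\pi}[\Sigma^2|h_t]\big).$$
This proves the first claim.

For the second, set $W_{T+1}=|\Sigma|^p$ and $W_t=\max_a\mathbb E[W_{t+1}|h_t,a]$. Then $W_t=\sup_\sigma\mathbb E_\sigma[|\Sigma|^p|h_t]$, and Jensen's inequality gives $u_t\le W_t^{2/p}$. □

### A.3 Analysis of the Forward Pass

We first bound the error of an exact improvement step.

**Theorem 6.** *Let $\sigma$ have gap $u$, and let $q>0$. Assume one of the following:*

- *($j=1$) $u\le W$ for an envelope with $\mathbb EW_1\le q$;*
- *($j=2$) $\mathbb Eu_1\le q$.*

*Then, for every bounded function $\psi$ of the trajectory and every $\omega\in(0,1]$,*
$$|\mathbb E^+\psi-\mathbb E_\pi\psi|\le9\sqrt{q\omega\,\mathbb E_\pi\psi^2}+17\,q\ln^{j/2}(e/\omega)\,\|\psi\|_\infty.$$

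The choice $\omega=q$ gives the total variation bound mentioned in the introduction.

*Proof.* Let $\ell=\ln(d\mathbb P_\pi/d\mathbb P^+)$. By (4),
$$\ell=\sum_t\xi_t-\sum_t\kappa_t,\qquad\text{where }\xi_t=D_t(A_t)-\sigma_t^+D_t.$$
We construct a decomposition $\ell=\ell'+\ell''$ with
$$\mathbb E^+\ell'^2\le7q\omega,\qquad\mathbb E^+\min\{|\ell''|,1\}\le7q\ln^{j/2}(e/\omega).\tag{6}$$
We use the following consequence of integrating tails. If $\mathbb P^+(Y>y)\le q/y$ for all $y>0$, then
$$\mathbb E^+[\min\{Y,1\};\ Y>\omega]\le q\ln(e/\omega).\tag{7}$$

*Case $j=1$.* Let $W_t^*=\max_{s\le t}W_s$. The maximal inequality for nonnegative supermartingales gives $\mathbb P^+(W_T^*>y)\le q/y$. Set
$$\ell'=\sum_t\xi_t\mathbf 1\{W_t^*\le\omega\},\qquad M_t=\sum_{s\le t}\xi_s\mathbf 1\{\omega<W_s^*\le1\}.$$
Lemma 3 gives $\mathbb E^+\ell'^2\le2q\omega$.

The process $Y_t=\min\{1,\max\{W_t^*,\omega\}\}$, with $Y_0=\omega$, is nondecreasing and is known before $A_t$ is drawn. It is at least $W_t$ whenever $M$ moves. Thus
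$$\mathbb E^+[M_t^2/Y_t\mid h_t]\le M_{t-1}^2/Y_{t-1}+v_t/W_t,$$
and Lemma 3 yields $\mathbb E^+[M_T^2/Y_T]\le2q$. Since $M_T=0$ unless $W_T^*>\omega$, Cauchy–Schwarz and (7) give
$$\mathbb E^+|M_T|\le q\sqrt{2\ln(e/\omega)}.$$
Outside the event $\{W_T^*>1\}$, which has probability at most $q$, we have $\ell''=M_T-\sum_t\kappa_t$. Also $\mathbb E^+\sum_t\kappa_t\le q$ by (5). This proves (6).

*Case $j=2$.* Fix $y>0$, and let bars denote truncation from above at $y$. Put
$$M=\sum_t\big(\bar D_t(A_t)-\sigma_t^+\bar D_t\big),\qquad R=\sum_t\big(\bar u_t-\sigma_t^+\bar D_t\big).$$
Jensen's inequality and (5) give $\mathbb E[\bar u_{t+1}|h_t,a]\le\bar D_t(a)$ and $\sigma_t^+\bar D_t\le\bar u_t$. Hence $R\ge0$ and $\mathbb E^+R\le q$. The same two inequalities let us repeat the proof of Lemma 3 with $\bar u,\bar D$ and the constant envelope $y$. This gives $\mathbb E^+M^2\le2qy$.

The sequence $u_1,D_1(A_1),u_2,D_2(A_2),\dots$ is a nonnegative $\mathbb P^+$-supermartingale, so it exceeds $y$ with probability at most $q/y$. If it does not, then
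$$\ell=M-\sum_t(\kappa_t+\sigma_t^+D_t-\sigma_t^+\bar D_t),$$
and the last sum lies in $[0,R]$ by (5). Since $\mathbb E^+\min\{R,y\}^2\le qy$, we obtain
$$\mathbb E^+\min\{|\ell|,y\}^2\le qy+\big(\sqrt{2qy}+\sqrt{qy}\big)^2\le7qy.$$
In particular, $\mathbb P^+(|\ell|>y)\le7q/y$ for every $y$. Now (6) holds with $\ell'=\ell\,\mathbf 1\{|\ell|\le\omega\}$, by (7) with $7q$ in place of $q$.

*Conclusion.* We have $\mathbb E_\pi\psi-\mathbb E^+\psi=\mathbb E^+[(e^\ell-1)\psi]$. On $\{|\ell|>1\}$ we use $|e^\ell-1|\le3(e^\ell-1-\ell)$. Since $\mathbb E^+(e^\ell-1-\ell)=\mathrm{KL}(\sigma^+\|\pi)\le q$, this event contributes at most $3q\|\psi\|_\infty$.

On $\{|\ell|\le1\}$ we have $|e^\ell-1|\le2|\ell'|+2\min\{|\ell''|,1\}$ and $d\mathbb P^+\le e\,d\mathbb P_\pi$. By Cauchy–Schwarz and (6), this event contributes at most
$$2\sqrt{7e\,q\omega\,\mathbb E_\pi\psi^2}+14q\ln^{j/2}(e/\omega)\|\psi\|_\infty.$$
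Adding the two contributions proves the theorem. □

It remains to account for simulation error. Let $\pi^{(0)}=\hat\pi$ and $\pi^{(i+1)}=(\pi^{(i)})^+$.

**Lemma 7.** *For $\theta\in\Theta$, the expected feature count of Algorithm 1 is within $F/\sqrt N$ of $\mathbb E_{\pi^{(k)}}f$.*

*Proof.* Changing the logits of a softmax distribution $\rho$ by a vector $z$ changes $\rho$ by at most $\|z\|_\infty$ in $l_1$, and changes $H(\rho)$ by at most $2\|z\|_\infty\ln|\mathcal A|$. Both facts follow by integrating the directional derivatives, which are $\rho(a)(z(a)-\rho z)$ and $-\operatorname{Cov}_\rho(\ln\rho,z)$.

Let $e_i$ be the essential supremum, over times and reachable states, of the expected sup-norm error of the logits at depth $i$. Then $e_0=0$. The trajectory law at depth $i$ is within $Te_i/2$ in total variation of that of $\pi^{(i)}$.

Returns lie in an interval of length $B$. Their bias is therefore at most $BTe_i/2+2Te_i\ln|\mathcal A|\le3TBe_i$, and their variance is at most $B^2/4$. Hence
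$$e_{i+1}\le3TBe_i+\tfrac B2\sqrt{|\mathcal A|/K}.$$
It follows that $Te_k\le(3TB)^k\sqrt{|\mathcal A|/K}\le1/\sqrt N$. The error in the expected feature count is at most $FTe_k$. □

### A.4 Analysis of the Regularized MaxEnt IOC

Write
$$\pi^*=\pi_{\theta^*},\qquad\varphi=\langle\theta^*-\theta,f\rangle,\qquad\alpha=F\|\theta-\theta^*\|,\qquad\mathcal K=\mathrm{KL}(\pi\|\pi^*).$$
The variance of $\varphi$ is not controlled by $\mathcal K$, because it includes transition noise that no policy can affect. The next lemma removes enough of that noise while preserving boundedness.

**Lemma 8.** *If $\alpha\le1/3$, there is a function $\psi$ of the trajectory such that $\|\psi\|_\infty\le5\alpha$, $\mathbb E_\pi\psi^2\le27\mathcal K$, and $\mathbb E_\sigma(\varphi-\psi)$ is the same for all policies $\sigma$.*

*Proof.* Let stars denote quantities at $\theta^*$. Along the trajectory, define
$$U_t=\sum_{s<t}(r_s^*-r_s)+V_t^*-V_t,\qquad U_t'=\sum_{s<t}(r_s^*-r_s)+Q_t^*-Q_t.$$
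Then $U_T'=\varphi$, $U_t=\ln\pi_te^{U_t'}$, and $U_t'=\mathbb E[U_{t+1}|h_t,A_t]$. By backward induction, all these variables lie in $[-\alpha,\alpha]$.

The sum $\ell_t=\sum_{s\le t}(U_s'-U_s)$ is the log-likelihood ratio of $\pi^*$ to $\pi$ up to the action $A_t$. Let $\tau$ be the first $t$ with $|\ell_t|>\alpha$, or $T$ if there is none. Set
$$\psi=\ell_\tau+\varphi-U_\tau'.$$
Then $\varphi-\psi=U_1+\sum_{s<\tau}(U_{s+1}-U_s')$. The event $\{s<\tau\}$ is determined by $(h_s,A_s)$, so this difference has mean $\mathbb EU_1$ under every policy.

We have $|\ell_\tau|\le3\alpha\le1$, and hence $|\psi|\le5\alpha$. The term $\varphi-U_\tau'$ vanishes unless $|\ell_\tau|>\alpha$, so also $|\psi|\le3|\ell_\tau|$. Finally, $x^2\le3(e^x-1-x)$ on $[-1,1]$ and $\mathbb E_\pi e^{\ell_\tau}=1$. Therefore
$$\mathbb E_\pi\ell_\tau^2\le-3\mathbb E_\pi\ell_\tau\le3\mathcal K,$$
where the last step holds because $-\ell_t$ is a submartingale under $\pi$. □

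For a policy $\sigma$, let $G(\sigma)=\mathbb E_\sigma f-\bar b+\lambda\theta$ be the approximate gradient it produces. Put $\Xi(\sigma)=\mathbb E_\sigma\varphi-\mathbb E_\pi\varphi-\mathcal K$. Identity (3), used at $\theta$ and at $\theta^*$, gives $\mathcal K=\ln\mathcal Z_{\theta^*}-\ln\mathcal Z_\theta-\mathbb E_\pi\varphi$, and then
$$L(\theta)-L(\theta^*)=\langle G(\sigma),\theta-\theta^*\rangle-\tfrac\lambda2\|\theta-\theta^*\|^2+\Xi(\sigma),\tag{8}$$
$$\Xi(\sigma)=\mathrm{KL}(\sigma\|\pi)-\mathrm{KL}(\sigma\|\pi^*)\le\mathrm{KL}(\sigma\|\pi).\tag{9}$$

**Lemma 9.** *Under either hypothesis of Theorem 6,*
$$\Xi(\sigma^+)\le\tfrac\lambda8\|\theta-\theta^*\|^2+15000\,\Phi_j(q).$$

*Proof.* The first term on the right equals $\alpha^2/(8\Lambda)$. By (5) and (9), $\Xi(\sigma^+)\le q$, which settles the case $\Lambda q\ge1$. Assume $\omega=\Lambda q<1$.

If $\alpha>1/3$, then $q\le3\alpha q\le\alpha^2/(8\Lambda)+18\Lambda q^2$.

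If $\alpha\le1/3$, apply Theorem 6 to the function of Lemma 8:
$$\begin{aligned}\Xi(\sigma^+)&\le9\sqrt{27q\omega\mathcal K}-\mathcal K+85\alpha q\ln^{j/2}(e/\omega)\\&\le547\,q\omega+\frac{\alpha^2}{8\Lambda}+14450\,\Lambda q^2\ln^j(e/\omega).\end{aligned}$$
Since $\Lambda q^2=q\omega$, the claim follows. □

*Proof of Theorem 1.* Put $d_i=\theta_i-\theta^*$. We first check that in every iteration
$$\Xi(\pi^{(k)})\le\tfrac\lambda8\|d_i\|^2+\Psi.\tag{10}$$
Case 1 follows from (9) and Lemma 5. Case 3 follows from Lemma 5 and Lemma 9 with $j=2$.

In case 2, start from Lemma 5 and apply Lemma 4 a total of $k-1$ times, absorbing each constant into the envelope. The gap of $\pi^{(k-1)}$ is then bounded by an envelope with $\mathbb EW_1\le C\varepsilon^p$. Here $C\ge1$ depends only on $p$, and $C=1$ for $p=2$. Apply Lemma 9 with $j=1$. Since $\Phi_1(q)/q^2$ is nonincreasing, $\Phi_1(C\varepsilon^p)\le C^2\Phi_1(\varepsilon^p)$, and (10) follows.

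Let $G_i=f_i-\hat b_n+\lambda\theta_i$, so that $\|G_i\|\le4F$. Let $\zeta_i$ be $f_i$ minus its mean given the demonstrations, the past, and the current backward pass. By Lemma 7, $G_i-\zeta_i$ is within
$$\beta=F/\sqrt N+\|\hat b_n-\bar b\|$$
of $G(\pi^{(k)})$. Combining (8), (10) and $\beta\|d_i\|\le\frac\lambda{16}\|d_i\|^2+4\beta^2/\lambda$, we get
$$\begin{aligned}L(\theta_i)-L(\theta^*)\le{}&\Big[\langle G_i,d_i\rangle-\tfrac\lambda4\|d_i\|^2\Big]\\&+\Big[-\langle\zeta_i,d_i\rangle-\tfrac\lambda{16}\|d_i\|^2\Big]+\frac{4\beta^2}\lambda+\Psi.\end{aligned}$$

By the update rule, the first bracket is at most
$$\tfrac\lambda8\big((i+1)\|d_i\|^2-(i+3)\|d_{i+1}\|^2\big)+\frac{32\Lambda}{i+3}.$$
Its sum with weights $i+2$ telescopes and is at most $(3+32N)\Lambda$.

Given the past, $\langle\zeta_i,d_i\rangle$ is centered and lies in an interval of length $2F\|d_i\|$. Multiply the weighted partial sums of the second bracket by $1/(8\Lambda(N+2))$ and exponentiate. By Hoeffding's lemma, the result is a supermartingale. So, with probability at least $1-\delta/2$, the weighted sum is at most $8\Lambda(N+2)\ln(2/\delta)$.

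We have $\mathbb E\|\hat b_n-\bar b\|\le F/\sqrt n$. McDiarmid's inequality then gives, with probability at least $1-\delta/2$,
$$\|\hat b_n-\bar b\|\le F\big(1+\sqrt{2\ln(2/\delta)}\big)/\sqrt n.$$

The weights sum to $N(N+5)/2$. By convexity of $L$,
$$L(\tilde\theta)-L(\theta^*)\le\Lambda\Big(\frac{16+32\ln(2/\delta)}n+\frac{72+16\ln(2/\delta)}N\Big)+\Psi,$$
which implies the stated bound. □

*Remark 1.* The estimator of [2] is a zero of $G(\hat\pi)+\xi$, where $\xi$ is the combined sampling error of the demonstrations and the forward pass. At any such zero, (8), (9) and Lemma 5 bound the excess loss by $\mathcal E_\circ^2+\|\xi\|^2/(2\lambda)$. That estimator therefore also has a floor independent of $\lambda$.

*Remark 2.* The two high-probability events above do not involve $\varepsilon$. If the backward pass is random, $\varepsilon$ may be taken to be its largest realized error.

### A.5 Analysis of the Lower Bound

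Let $\mathcal A=\{\pm1\}$. All soft values in this section are stated after subtracting $\ln2$ for each remaining step. The construction has two parts: a *tower* whose value is hard to compute, and a *chain* that turns this value into a feature expectation.

**The tower.** Fix integers $k,w\ge1$. A *block* has a level in $\{1,\dots,k\}$ and a type $\iota\in\{\pm1\}$. It runs a walk of $w^2$ steps from position $0$, and each of its states carries a fresh fair sign $\chi$.

- In type $+1$, action $a$ moves the walk by $\chi a$.
- In type $-1$, the walk moves by an independent fair sign.

Let $Y$ be the final position divided by $w$ and clipped to $[-1,1]$. One more transition, independent of the action, enters a block of the next lower level. That block has type $+1$ with probability $(1+Y)/2$. A block of level $0$ is an absorbing *leaf*.

The level, type, step count, position and sign form the *class* of a state. The states themselves are the elements of a large finite set $\mathcal H$, which is partitioned among the classes. Each of the two leaf classes receives a quarter of $\mathcal H$, and the other classes share the rest equally. A transition into a class returns a uniform element of it, and a leaf returns itself. The partition is not disclosed.

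**Lemma 10.**

*(a) Suppose that a leaf of type $\iota$ pays $\iota/16$ once and that the tower has no other rewards. Then the values $y_\pm$ of the two types at level $k$ lie in $[0,1/16]$, and $y_+-y_-\ge288^{-2^k}$.*

*(b) Let the partition be uniformly random. Suppose a procedure makes at most $M$ queries. Each query enters a level-$k$ block of an unknown fixed type, simulates a transition, or asks whether a state is a leaf and of which type. Then its output laws under the two types are within $M(2/\sqrt w)^k+o(1)$ in total variation, as $|\mathcal H|\to\infty$.*

*Proof.* (a) Suppose the values at one level are $\mu\pm s$, with $0<s\le1$. At the end of a walk one level up, the value is $\mu+sY$. Backward induction gives the value $\mu$ for type $-1$ and $\mu+\ln\mathbb Ee^{sY}$ for type $+1$, where the expectation is over a simple random walk.

The unclipped normalized position has second moment $1$ and fourth moment at most $3$. Since $\min\{x^2,1\}\ge x^2-x^4/4$, we get $\mathbb EY^2\ge1/4$. By symmetry,
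$$\ln\mathbb Ee^{sY}\ge\ln(1+s^2/8)\ge s^2/9.$$
The new half-difference is thus at least $s^2/18$. Starting from $s=1/16$, it is at least $18\cdot288^{-2^k}$ at level $k$. Both new values lie in $[\mu,\mu+s]$, which gives the stated range.

(b) Reveal the partition only on the states touched so far. With probability $1-o(1)$, every state returned by the simulator, apart from the self-loops at leaves, is untouched. It is then uniform among the untouched states, whatever its class. An untouched state chosen by the procedure has a class whose law is within $o(1)$ of the prescribed proportions. Such a state and its descendants can be simulated without knowing the unknown type. Up to $o(1)$ in total variation, the procedure therefore grows a forest of blocks, with one edge per simulator call, and observes only the types of the leaves it reads.

We now remove the lowest level. For each level-1 block, run two coupled copies, one of each type, and expose their randomness only along paths to leaves that are read. When such a path first passes through a node, draw the sign $\chi$ of that node in the $+$ copy. Give the edge taken, say with action $a$, the step $\chi a$ in both copies. Every other edge later used at that node has its prescribed step in the $+$ copy and an independent fair step in the $-$ copy. Draw the type of each leaf in the two copies with a common uniform variable. Each copy has the correct law.

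Along the path to the $i$th distinct leaf read in a block, the steps can differ only where this path branches from an earlier one. The two final positions therefore differ by at most $2(i-1)$. So the two answers disagree with conditional probability at most $(i-1)/w$.

Return the common answer as long as the copies agree. At the first disagreement, read the true type of the block and use that copy from then on. The answers always come from the copy of the true type, so the output law is unchanged.

Let $R$ be the total number of leaves read. At most $R/\sqrt w$ blocks have more than $\sqrt w$ reads. Each of the first $\lfloor\sqrt w\rfloor$ reads in a block causes a disagreement with probability at most $1/\sqrt w$. The expected number of block types read is therefore at most $2\mathbb ER/\sqrt w$.

We have obtained a procedure for a tower with one level fewer. After $k$ such reductions, the unknown type is read with probability at most $M(2/\sqrt w)^k$. Until it is read, the runs under the two types coincide. □

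We also need a differentiation formula in a finite MDP. For a function $\varphi$ of the trajectory, put
$$\Pi\varphi=\sum_t\big(\mathbb E_\pi[\varphi|h_t,A_t]-\mathbb E_\pi[\varphi|h_t]\big).$$
This is an orthogonal projection in $L_2(\mathbb P_\pi)$, also conditionally on $X_1$. Perturb the total reward by $sR$, where $R$ is a sum of one-step rewards. Differentiating the Bellman recursion shows that the derivatives of $Q_t$ and $V_t$ are the conditional expectations of the remaining part of $R$. The derivative of the log-density of the trajectory is thus $\Pi R$, and
$$\tfrac d{ds}\mathbb E_\pi\varphi=\mathbb E_\pi[\varphi\,\Pi R]=\mathbb E_\pi[R\,\Pi\varphi].\tag{11}$$
In particular, $\nabla^2\ln\mathcal Z_\theta=\mathbb E_\pi[\Pi f\,(\Pi f)^\top]$.

**The chain.** There are $J$ stages, and the state records the stage and the sum of the actions so far. After action $a_i$ at stage $i$, the chain stops with probability $1/2$ in an exit state labelled $a_i$. If it survives all stages and $S=\sum_ia_i>0$, it reaches a *door*. The exit states, and survival with $S\le0$, lead to an absorbing null state. Let $\varphi$ be the exit label, or $0$ if there is no exit.

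**Lemma 11.** *Let $m(v)$ be the soft-optimal expectation of $\varphi$ when the door has value $v$ and there are no other rewards. For $0\le v\le1/2$,*
$$m'(v)\ge2^{-J}\sqrt J/28.$$

*Proof.* At stage $i$, put $l=J+1-i$. By backward induction, the action values lie in $[0,v2^{-l}]$. Each action therefore has probability at least $\frac12e^{-v2^{-l}}$, and the conditional mean of $a_i$ is at most $v2^{-l-1}$ in absolute value.

Let $m_i$ be the conditional mean of $\varphi$ on reaching stage $i$, with $m_{J+1}=0$. Summing over the $l$ possible exits gives $|m_i|\le lv2^{-l-2}$, and hence $\sum_i|m_i|\le v/2$. On a trajectory that reaches the door we have $S\ge1$, so
$$\Pi\varphi=\sum_i\Big(\frac{a_i+m_{i+1}}2-m_i\Big)\ge\frac S2-\frac v2\ge\frac S4.$$

Apply (11) with $R$ the indicator of reaching the door. The chain survives with probability $2^{-J}$. Given survival, every action sequence has at least $e^{-v}$ times its uniform probability. Thus
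$$m'(v)\ge\tfrac14e^{-1/2}\,2^{-J}\,\mathbb E\max\{S,0\},$$
where $S$ is now a sum of $J$ fair signs. Since $\mathbb ES^2=J$ and $\mathbb ES^4\le3J^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{J/3}$. The claim follows. □

*Proof of Theorem 2.* Put
$$q=\varepsilon^p,\qquad\omega=\min\{1,\Lambda q\},\qquad\rho=\frac q{2\omega}=\tfrac12\max\{\lambda,q\},\qquad\alpha=\sqrt{\frac\lambda{2\rho}}\in[\sqrt\lambda,1].$$
Let $J$ be the least positive integer with $q_0:=\rho2^{-J}\le q$. Then $q_0\ge q/4$ and $3J\ge\ln(e/\omega)$.

Take $k=\lfloor4\gamma\rfloor+1$, and let $w$ be the largest integer with $J+2+k(w^2+1)\le T$. For all large $T$, we have $T\ge\Lambda$ and $T^\gamma(2/\sqrt w)^k\le1/4$.

*The problems.* The initial state is an absorbing *anchor* with probability $1/2$, the start of the chain with probability $\rho$, and the null state otherwise. At the door, one action leads to the null state and the other enters a level-$k$ block of type $\iota$. The family is indexed by $\iota$ and by the partition of $\mathcal H$. The only nonzero features are

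- $(a/T,0)$ at the anchor, at every time;
- $(0,\alpha a')$ at the exit state labelled $a'$;
- $(\lambda\iota'/4,0)$ at a leaf of type $\iota'$, at time $T$ only.

Thus $F=1$.

*The backward pass.* It returns the exact action values of the problem with the leaf features deleted. These are constant on $\mathcal H$ and depend neither on $\iota$ nor on the partition. The residual is nonzero only at leaves at time $T$, where its absolute value is at most $1/2$ for $\theta\in\Theta$. No policy enters the tower with probability above $q_0$, so $\mathcal E_p\le\varepsilon$.

Let $\eta$ put mass $q_0/2$ uniformly on $\mathcal H$ and mass $1/4$ on the anchor. Spread mass $1/4$ uniformly over the chain, its exits and the door, and put the remainder on the null state. There are at most $8T^2$ non-leaf classes and at most $T^2$ chain states, so all coefficients are at most $32T^2$. Moreover, $C_{\nu,\eta}(T-1)\le8$ and $\varepsilon_{\rm reg}^2(T)\le q_0/8$. The right-hand side of (1) is therefore at most $\sqrt{q_0}$.

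*The demonstrator.* Let $\theta^\circ=(1/(4\lambda),0)$, at which the leaves pay $\pm1/16$. Let $\pi^\circ$ be the soft-optimal policy at $\theta^\circ$ when $\iota=-1$. In the chain the demonstrator follows $\pi^\circ$, and at the door it moves to the null state. Writing $f^{(1)},f^{(2)}$ for the coordinates of $f$, we get $\bar b_2=\mathbb E_{\pi^\circ}f^{(2)}$.

At the anchor, choose the demonstrator's mean action so that $\bar b_1=1/4+\mathbb E_{\pi^\circ}f^{(1)}$. This is possible because
$$|\mathbb E_{\pi^\circ}f^{(1)}|\le\tfrac12\tanh\frac\Lambda{4T}+\frac{\rho\lambda}4\le\frac14.$$
The demonstrations have the same law throughout the family. The loss $L_\iota$ depends only on $\iota$, and $\theta^\circ$ minimizes $L_-$.

*Separation.* At $\theta^\circ$, the door has value $v_\pm=\ln((1+e^{y_\pm})/2)\in[0,1/16]$. Lemma 10(a) gives $v_+-v_-\ge s:=\frac12\cdot288^{-2^k}$. By Lemma 11,
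$$\partial_2L_+(\theta^\circ)=\rho\alpha\big(m(v_+)-m(v_-)\big)\ge G:=\frac{\alpha q_0s\sqrt J}{28}.$$

By the Hessian formula following (11), the anchor contributes at most $1/(2T)\le\lambda/2$ to the norm of $\nabla^2\ln\mathcal Z_\theta$. Trajectories that start in the chain have $\|f\|\le\alpha$ and contribute at most $\rho\alpha^2=\lambda/2$. Hence $\lambda I\preceq\nabla^2L_\pm\preceq2\lambda I$, and the two minimizers are at least $G/(2\lambda)$ apart.

By strong convexity, an output with excess loss below $G^2/(32\lambda)$ is strictly closer to the correct minimizer, and so identifies $\iota$. Take $\iota$ and the partition uniformly at random, with $\mathcal H$ large. By Lemma 10(b), every test for $\iota$ errs with probability at least $3/8-o(1)\ge1/3$. On some problem in the family, the excess loss is therefore, with probability at least $1/3$, no smaller than
$$\frac{G^2}{32\lambda}=\frac{s^2}{32\cdot28^2}\cdot\frac{q_0^2\,\omega J}q\ge\frac{s^2}{48\cdot32\cdot28^2}\;q\,\omega\ln\frac e\omega.$$
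The constant $s$ depends only on $\gamma$. □
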